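\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\tK}{\tilde K}
\newcommand{\bx}{\bar x}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem*{stA}{Statement A}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textsf{Best Approximation with Tangentially Convex Constraints: A Correction and a Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study best approximation from $C\cap K$, where $C\subseteq\R^n$ is closed and convex and $K$ is given by finitely many tangentially convex inequalities. The main theorem of Mohebi (arXiv:1903.07723) asserts that, under near convexity and Abadie's constraint qualification, the perturbation property is equivalent to the strong conical hull intersection property (strong CHIP). We show that this is false as stated, already for one convex constraint in the plane, and we give a short proof of the sharp correction. Under the original hypotheses the strong CHIP always holds, and so does the perturbation property if the cone of multiplier terms is replaced by its closure. The original equivalence holds exactly when the sum of this cone and the normal cone of $C$ is closed. The proof rests on a single projection onto a cone.

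\medskip
\noindent\textbf{Mathematics Subject Classification.} 41A29; 41A50; 90C26; 90C46.
\end{abstract}

\section{Introduction}

The perturbation property replaces the projection of a point $x$ onto a constrained set $\tK:=C\cap K$ by the projection of a shifted point $x-x^*$ onto the simpler set $C$. Here $C\subseteq\R^n$ is closed and convex,
\begin{equation}\label{K}
K:=\{y\in\R^n: g_j(y)\le0,\ j=1,\dots,m\},
\end{equation}
and $x^*$ belongs to the cone $M$ generated by the subgradients of the active constraints. For its origin in constrained interpolation, see \cite{DLW} and \cite[Chapter 10]{De}.

The links between this property, the strong CHIP and the basic constraint qualification were studied in \cite{DLW,LJ,LN}, and for constraints without a convex representation in \cite{JM}. For tangentially convex constraints, the main theorem of Mohebi \cite[Theorem 4.1]{Mo} makes the following assertion, whose terms are defined in Section 2.

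\begin{stA}
Let $g_1,\dots,g_m$ be tangentially convex at $\bx\in\tK$, let $K$ be closed, and let $\tK$ be closed and convex. Suppose that $K$ is nearly convex at $\bx$ and that the non-smooth Abadie constraint qualification holds there. Then $\{C,K\}$ has the strong CHIP at $\bx$ if and only if the perturbation property holds at $\bx$.
\end{stA}

\emph{Statement A is false} (Example \ref{ex:main}), so it cannot be proved as printed. We prove instead, under its hypotheses and no others, that its conclusion holds if and only if the cone $(C-\bx)^\circ+M$ is closed, and that the conclusion always holds when $M$ is replaced by its closure (Theorem \ref{main}). This covers every instance in which Statement A is true. The closedness of $K$ and the closedness and convexity of $\tK$ turn out to be unnecessary.

The argument in \cite{Mo} uses a lemma on contingent cones, three auxiliary optimization problems, a convex optimality theorem, a sum rule for normal cones and a separation argument. It then refers to an earlier paper for the end of both implications. Our proof consists of Lemma \ref{proj}, Theorem \ref{dual}, Corollary \ref{chip} and Theorem \ref{main}, and it uses none of these tools. Its main step is to project $x-\bx$ onto $\cl M$ and to observe that Abadie's condition forces the residual to vanish.

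The ingredients are classical. Passing from Abadie's condition to multipliers by polarity, subject to the closedness of a cone, goes back to Abadie \cite{Ab} and Guignard \cite{Gu}. The closest result is the known fact that, for convex inequalities, the basic constraint qualification amounts to Abadie's condition together with the closedness of $M$; see \cite[Chapter VII]{HL} and \cite{LNS}. Related multiplier rules for tangential subdifferentials are given by Tung \cite{T1,T2}. The projection step is the one behind Moreau's decomposition \cite{Mor} and a standard proof of the bipolar theorem, and near convexity is used as in \cite{Mo}. What we add is the refutation of Statement A, its exact range of validity, and the reduction of the proof to one short cycle of implications. We know of no earlier correction.

Section 2 fixes the definitions and proves an elementary lemma on projections. Section 3 computes the dual cones of $K$ and $\tK$ and locates the gaps in \cite{Mo}. Section 4 treats the perturbation property and Lagrange multipliers, with examples.

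\section{Preliminaries}

For $W\subseteq\R^n$ and $w\in W$, put
\[
W^\circ:=\{u\in\R^n:\la u,y\ra\le0\ \ \forall\,y\in W\},\qquad N_W(w):=(W-w)^\circ .
\]
Both sets are closed convex cones. The contingent cone $T_W(w)$ consists of the vectors $v$ for which there are $t_k\to0^+$ and $v_k\to v$ with $w+t_kv_k\in W$. The set of points of $W$ nearest to $x$ in the Euclidean norm is $P_W(x)$, and $w=P_W(x)$ abbreviates $P_W(x)=\{w\}$.

A function $g:\R^n\to\R$ is \emph{tangentially convex} at $\bx$ (see \cite{ML,Ps}) if
\[
g'(\bx,v):=\lim_{t\to0^+}\frac{g(\bx+tv)-g(\bx)}{t}
\]
exists and is finite for every $v$, and is convex in $v$. Its \emph{tangential subdifferential} is
\[
\partial_Tg(\bx):=\{\eta\in\R^n:\la\eta,v\ra\le g'(\bx,v)\ \ \forall\,v\in\R^n\}.
\]
This is the subdifferential at $0$ of a finite convex function, so it is non-empty, compact and convex \cite[Theorem 23.4]{Ro}.

From now on, $C$ is closed and convex, $K$ is given by \eqref{K}, $\bx\in\tK=C\cap K$, and each $g_j:\R^n\to\R$ is tangentially convex at $\bx$. We write $N_W$ and $T_W$ for $N_W(\bx)$ and $T_W(\bx)$. With $I(\bx):=\{j:g_j(\bx)=0\}$, define
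\begin{align*}
M&:=\Big\{\sum_{j=1}^m\lambda_j\eta_j:\ \lambda_j\ge0,\ \lambda_jg_j(\bx)=0,\ \eta_j\in\partial_Tg_j(\bx)\ \ \forall\,j\Big\},\\
D&:=\{v\in\R^n:\la\eta,v\ra\le0\ \ \forall\,\eta\in\partial_Tg_j(\bx),\ \forall\,j\in I(\bx)\},\\
E&:=N_C+M .
\end{align*}
Since the subdifferentials are non-empty and convex, $M$ is the convex cone, containing $0$, generated by the sets $\partial_Tg_j(\bx)$ with $j\in I(\bx)$. Hence $D=M^\circ$, and $E$ is a convex cone containing $M$.

\begin{defi}[\textbf{Near convexity} \cite{Ho,JM}]
We call $K$ nearly convex at $\bx$ if every $y\in K$ admits a sequence $t_k\to0^+$ with $\bx+t_k(y-\bx)\in K$.
\end{defi}

\begin{defi}[\textbf{Non-smooth Abadie constraint qualification} \cite{Mo}]
The condition (NACQ) at $\bx$ is the inclusion $D\subseteq T_{\tK}$.
\end{defi}

\begin{defi}[\textbf{Strong CHIP}]
The pair $\{C,K\}$ has the strong CHIP at $\bx$ if $N_{\tK}=N_C+N_K$.
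\end{defi}

\begin{defi}[\textbf{Perturbation property}]
This property holds at $\bx$ if, for every $x\in\R^n$,
\[
\bx=P_{\tK}(x)\iff \bx=P_C(x-x^*)\ \text{ for some }x^*\in M .
\]
With $x^*$ written as $\sum_j\lambda_j\eta_j$, this is assertion (ii) of \cite[Theorem 4.1]{Mo}.
\end{defi}

The following lemma is standard.

\begin{lem}\label{proj}
Let $w\in W\subseteq\R^n$ and $x\in\R^n$. Then
\[
x-w\in N_W(w)\ \Rightarrow\ w=P_W(x)\ \Rightarrow\ w\in P_W(x)\ \Rightarrow\ x-w\in T_W(w)^\circ .
\]
If $W$ is convex, the four conditions are equivalent.
\end{lem}

\begin{proof}
We use the identity
\[
\|x-(w+tv)\|^2-\|x-w\|^2=t^2\|v\|^2-2t\la x-w,v\ra .
\]
Taking $t=1$ and $v=y-w$ with $y\in W\setminus\{w\}$ gives the first implication. The second is trivial. For the third, let $w+t_kv_k\in W$ with $t_k\to0^+$ and $v_k\to v$. The identity gives $2\la x-w,v_k\ra\le t_k\|v_k\|^2$, so $\la x-w,v\ra\le0$. If $W$ is convex, then $W-w\subseteq T_W(w)$, and the last condition implies the first.
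\end{proof}

\section{Dual Cones of the Constraint Set $K$}

The next theorem is the correct form of \cite[Theorem 3.1]{Mo}, where the closure is missing.

\begin{thm}\label{dual}
Suppose that $K$ is nearly convex at $\bx$ and that {\rm(NACQ)} holds at $\bx$. Then
\[
\cl M=N_K=N_{\tK}=\{u\in\R^n:\bx=P_{\tK}(\bx+u)\}.
\]
\end{thm}

\begin{proof}
We show that each set is contained in the next, and the last in the first.

Let $y\in K$, and choose $t_k\to0^+$ with $\bx+t_k(y-\bx)\in K$. For $j\in I(\bx)$ and $\eta\in\partial_Tg_j(\bx)$,
\[
\la\eta,y-\bx\ra\le g_j'(\bx,y-\bx)=\lim_{k\to\infty}\frac{g_j(\bx+t_k(y-\bx))}{t_k}\le0 .
\]
So the closed convex cone $N_K$ contains the generators of $M$, and $\cl M\subseteq N_K$. Next, $N_K\subseteq N_{\tK}$ because $\tK\subseteq K$. By Lemma \ref{proj}, $N_{\tK}$ lies in the fourth set.

Now let $\bx=P_{\tK}(\bx+u)$. Let $p$ be a point of $\cl M$ nearest to $u$, and put $d:=u-p$. By Lemma \ref{proj}, $\la d,z-p\ra\le0$ for all $z$ in the convex cone $\cl M$. Taking $z=0$ gives $\la d,p\ra\ge0$. Letting $z$ range over $p+M$ gives $d\in M^\circ=D$. Thus $d\in T_{\tK}$ by (NACQ), and Lemma \ref{proj}, applied to $\tK$, gives $\la d,u\ra\le0$. Therefore
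\[
\|d\|^2=\la d,u\ra-\la d,p\ra\le0,
\]
and $u=p\in\cl M$.
\end{proof}

\begin{cor}\label{chip}
Under the hypotheses of Theorem \ref{dual},
\[
N_{\tK}=N_C+N_K=\cl E .
\]
In particular, $\{C,K\}$ has the strong CHIP at $\bx$.
\end{cor}

\begin{proof}
The convex cone $N_{\tK}=N_K$ contains $N_C$, because $\tK\subseteq C$. As $0\in N_C$, the first equality follows. The second follows from $M\subseteq E\subseteq N_{\tK}=\cl M$.
\end{proof}

The closure in Theorem \ref{dual} cannot be removed. The two examples below are built from familiar non-closed cones. In both, $C=\R^n$, $\bx=0$ and the $g_j$ are sublinear. Then $g_j'(0,\cdot)=g_j$, and $\tK=K$ is a closed convex cone, so $T_{\tK}=K$. Also $D=K$, since a finite sublinear function is the support function of its subdifferential at $0$. Hence \emph{all hypotheses of Statement A are satisfied}.

\begin{ex}\label{ex:disc}
Let $n=2$, $m=1$ and $g_1(y):=\sqrt{y_1^2+y_2^2}-y_1$. Then $K=\R_+\times\{0\}$, and $\partial_Tg_1(0)$ is the closed unit disc centred at $(-1,0)$. For $\lambda\ge0$, we have $u\in\lambda\,\partial_Tg_1(0)$ exactly when $\|u\|^2\le-2\lambda u_1$. Thus
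\[
M=\{u:u_1<0\}\cup\{0\},\qquad\text{whereas}\qquad N_K=\{u:u_1\le0\}.
\]
\end{ex}

\begin{ex}\label{ex:sum}
Let $n=3$, $m=2$, $g_1(y):=\sqrt{y_1^2+y_2^2}-y_3$ and $g_2(y):=y_3-y_1$. Then $K=\{(t,0,t):t\ge0\}$, so $(0,1,0)\in N_K$. Each of the sets
\[
\partial_Tg_1(0)=\{(a,b,-1):a^2+b^2\le1\},\qquad\partial_Tg_2(0)=\{(-1,0,1)\}
\]
generates a closed cone. But an equation $(0,1,0)=\lambda_1(a,b,-1)+\lambda_2(-1,0,1)$ forces $\lambda_1b=1$, $\lambda_2=\lambda_1$ and $a=1$, which contradicts $a^2+b^2\le1$. So $M\ne N_K$.
\end{ex}

\begin{rem}
The examples expose two separate gaps in the proof of \cite[Theorem 3.1]{Mo}. That proof asserts, after its formula (3.24), that the cone generated by one tangential subdifferential is closed; this fails in Example \ref{ex:disc}. In passing from (3.22) to (3.23), it writes the normal cone of an intersection as a sum of normal cones; this fails in Example \ref{ex:sum}.
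\end{rem}

\section{Characterizations of Best Approximation from $C\cap K$}

We can now prove the corrected form of Statement A.

\begin{thm}\label{main}
Suppose that $K$ is nearly convex at $\bx$ and that {\rm(NACQ)} holds at $\bx$. Then:
\begin{enumerate}
\item[\rm(a)] $\{C,K\}$ has the strong CHIP at $\bx$.
\item[\rm(b)] For every $x\in\R^n$, $\bx=P_{\tK}(x)$ if and only if $\bx=P_C(x-x^*)$ for some $x^*\in\cl M$.
\item[\rm(c)] The perturbation property holds at $\bx$ if and only if $E=N_C+M$ is closed.
\end{enumerate}
Consequently, the equivalence in Statement A holds if and only if $E$ is closed.
\end{thm}

\begin{proof}
Part (a) is in Corollary \ref{chip}. By that corollary, Theorem \ref{dual} and Lemma \ref{proj}, for all $x,x^*\in\R^n$,
\begin{align}
\bx=P_{\tK}(x)&\iff x-\bx\in\cl E,\label{e1}\\
\bx=P_C(x-x^*)&\iff x-\bx\in N_C+x^*.\label{e2}
\end{align}
The union of the sets $N_C+x^*$ over $x^*\in\cl M$ is $N_C+N_K=\cl E$, which proves (b). Their union over $x^*\in M$ is $E$. So the perturbation property says that $\cl E=E$, which proves (c).
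\end{proof}

The first example below refutes Statement A. The second shows that adding the hypothesis ``$M$ is closed'' would lose some of its true instances.

\begin{ex}\label{ex:main}
Take the data of Example \ref{ex:disc}, with $C=\R^2$ and $\bx=0$. The strong CHIP holds, since $N_C=\{0\}$ and $\tK=K$. The point $x=(0,1)$ has $P_{\tK}(x)=0$. As $P_C$ is the identity, $0=P_C(x-x^*)$ requires $x^*=(0,1)$, which is not in $M$. So the perturbation property fails.
\end{ex}

\begin{ex}
Keep $g_1$ and $\bx$ from Example \ref{ex:disc}, but take $C:=K$. The sets $\tK$, $D$ and $M$ are unchanged, so the hypotheses still hold and $M$ is not closed. However, $E=\{u:u_1\le0\}$ is closed, and the perturbation property holds.
\end{ex}

In two common situations the closedness of $E$ is automatic.

\begin{cor}\label{suff}
In addition to the hypotheses of Theorem \ref{main}, assume one of the following.
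\begin{enumerate}
\item[\rm(a)] For each $j\in I(\bx)$, the set $\partial_Tg_j(\bx)$ is a polytope, as it is when $g_j$ is differentiable at $\bx$.
\item[\rm(b)] There is $\nu\in\R^n$ with $\la\eta,\nu\ra<0$ for all $\eta\in\partial_Tg_j(\bx)$ and $j\in I(\bx)$, as in the non-smooth Robinson condition of \cite{Mo}.
\end{enumerate}
Then both the strong CHIP and the perturbation property hold at $\bx$.
\end{cor}

\begin{proof}
Since $M\subseteq E\subseteq\cl M$, it suffices to show that $M$ is closed. In case (a), $M$ is a finitely generated cone, and such cones are closed \cite[Theorem 19.1]{Ro}.

In case (b), compactness gives $\delta>0$ with $\la\eta,\nu\ra\le-\delta$ for all the $\eta$ concerned. Let $u_k=\sum_j\lambda_j^k\eta_j^k$ be points of $M$, represented as in its definition, with $u_k\to u$. Then $\delta\sum_j\lambda_j^k\le-\la u_k,\nu\ra$, so the multipliers are bounded. Along a subsequence, $\lambda_j^k\to\lambda_j\ge0$ and $\eta_j^k\to\eta_j\in\partial_Tg_j(\bx)$ for every $j$. Hence $\lambda_jg_j(\bx)=0$ and $u=\sum_j\lambda_j\eta_j\in M$.
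\end{proof}

\begin{rem}
The strong CHIP is automatic above because (NACQ) involves $T_{\tK}$ rather than $T_K$. Suppose instead that $K$ is nearly convex at $\bx$, that $\tK$ is convex, and only that $D\subseteq T_K$. Theorem \ref{dual}, with $\R^n$ in place of $C$, gives $N_K=\cl M$, so
\[
E\subseteq N_C+N_K\subseteq\cl E\subseteq N_{\tK}.
\]
By Lemma \ref{proj}, the perturbation property says that $E=N_{\tK}$. Under this weaker qualification it therefore holds if and only if $\{C,K\}$ has the strong CHIP at $\bx$ and $E$ is closed.
\end{rem}

Finally, \cite[Theorem 4.2]{Mo} asserts that the three conditions in the next theorem are equivalent. Example \ref{ex:main} refutes this too, and the same correction applies.

\begin{thm}
Under the hypotheses of Theorem \ref{main}, consider the following conditions on $x\in\R^n$.
\begin{enumerate}
\item[\rm(i)] $\bx=P_{\tK}(x)$.
\item[\rm(ii)] $\bx=P_C(x-x^*)$ for some $x^*\in M$.
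\item[\rm(iii)] $0\in\partial\|\cdot-x\|(\bx)+N_C+x^*$ for some $x^*\in M$, where $\partial$ is the convex subdifferential.
\end{enumerate}
Then {\rm(ii)} and {\rm(iii)} are equivalent and imply {\rm(i)}. The three conditions are equivalent for every $x$ if and only if $E$ is closed. Whether or not $E$ is closed, all three hold when $x-\bx$ lies in the relative interior $\ri N_{\tK}$.
\end{thm}

\begin{proof}
By \eqref{e1} and \eqref{e2}, (i) means $x-\bx\in\cl E$ and (ii) means $x-\bx\in E$. If $x\ne\bx$, the subdifferential in (iii) is the single vector $(\bx-x)/\|\bx-x\|$. Since $E$ is a cone, (iii) then also means $x-\bx\in E$. If $x=\bx$, the subdifferential contains $0$, and (ii) and (iii) both hold with $x^*=0$. This proves the first two claims. A convex set and its closure have the same relative interior \cite[Theorem 6.3]{Ro}, so $\ri N_{\tK}=\ri E\subseteq E$, which proves the last.
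\end{proof}

\end{document}
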